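# Near-Optimality of Policies with Few Options for Two Sequential Sampling Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A searcher draws costly independent samples from a finite set of options with known, bounded reward distributions and keeps the largest reward. When samples are taken one at a time and without limit, it is optimal to use a single option. This fails when the number of samples is limited, and when samples are taken in batches. We determine the order of the worst-case loss from using only the best $k$ options in each case. With a limited number of samples, the fraction of the optimal net gain that is lost is $\Theta(1/k)$. With an unlimited number of batches, each costing a setup charge plus the costs of its samples, the relative increase of the optimal cost is $\Theta(1/k^2)$ for large $k$; cost here includes the shortfall from the reward bound. The upper bounds do not depend on the distributions, the number of options, the horizon, or the batch size. They are attained up to constant factors once the horizon or the batch size is large enough in terms of $k$.**

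***Index Terms*—Finite horizon, index policy, sequential sampling, vector sampling.**

## I. Introduction

Suppose that a searcher holds a value $y$ and may sample repeatedly from a set of options $I$. Option $i$ returns a reward with distribution $F_i$ at a mean cost $c_i$. A policy that stops after $N$ samples earns

$$\mathrm E\Big[\max\{y,Y(1),\dots,Y(N)\}-\sum_{j=1}^N C(j)\Big],$$

where $Y(j)$ and $C(j)$ are the reward and the cost of the $j$th sample. We ask how many *different* options a nearly optimal policy must use.

Chow and Robbins [4] solve the problem for one option. Weitzman [14] gives an index policy for options that can each be sampled a limited number of times. Castañon, Streltsov, and Vakili [2] show that when sampling is unlimited, the option with the largest index is the only one needed.

Two variants mentioned in [2] lack this property. In the *finite horizon* problem of Tang [11] (see also [3]), at most $n$ samples are allowed, and the best option depends on the current maximum and on the time left. In *vector sampling*, $d$ samples are taken at each stage; it is optimal to repeat one batch, but that batch may contain $d$ different options. In the global optimization setting of [2], options are algorithms or subroutines, each of which must be implemented and maintained. It is therefore of interest to know whether a short list is always nearly as good as a long one.

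The closest results known to us concern a list of length one. Hamza, Jagers, Sudbury, and Tokarev [8] consider one batch of $d$ free, nonnegative samples. They prove that mixing options raises the expected maximum by a factor of at most $2-1/d$, and that this is sharp. Mostovyi, Prokopyev, and Shylo [9] obtain a sharp factor of about $1.58$ for mixed portfolios of restart algorithms. Tokarev and Borovkov [12] study when a mixture of two given types is better than either type alone.

Other work addresses computation. Dughmi, Kalayci, Livanos, and Prasad [6] prove hardness and constant-factor bicriteria results for batches with the cost structure used below. Segev and Singla [10] give approximation schemes for probing problems in which each option is available once. We know of no earlier determination of the loss as a function of the number $k$ of options retained.

We show that the worst-case loss has order $1/k$ for the finite horizon problem (Theorem 1). For vector sampling with setup and additive costs it has order $1/k^2$ for large $k$ (Theorem 2). Thus accuracy $\varepsilon$ takes $\Theta(1/\varepsilon)$ options in the first problem and $\Theta(1/\sqrt\varepsilon)$ in the second, in the worst case over all horizons and batch sizes. The same two orders hold for free samples taken sequentially and in one batch, respectively (Remark 1). This gives the $k$-option counterpart of [8], and shows that adaptivity accounts for the difference between the exponents.

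Two classical ideas enter the proofs. Lemma 3 adapts the method behind Dudley's approximation of convex bodies by polytopes [5]. Lemma 6 uses a pigeonhole exchange of the kind found in Beck [1] and in Eisenbrand and Shmonin [7]. Our constants are large, and we have not tried to optimize them.

Section II states the two problems. Section III derives the properties of the finite horizon dynamic program that we need. Sections IV and V prove the two theorems.

## II. Mathematical Formulation

### A. Assumptions

1) The set $I$ is finite, of arbitrary size.
2) A sample from $i\in I$ has a reward $Y_i\le M$ with known distribution $F_i$, and a nonnegative cost with finite mean $c_i$. The initial value satisfies $y\le M$.
3) Different samples are independent, and every option may be sampled repeatedly.

All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### B. Finite Horizon

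At most $n$ samples are taken, one at a time. For $K\subseteq I$, let $R_K$ be the optimal expected reward over adaptive policies that sample only from $K$. Define

$$R^{(k)}=\max_{|K|\le k}R_K .$$

The set $K$ is fixed before sampling begins. We compare the loss $R_I-R^{(k)}$ with the optimal net gain $R_I-y$.

### C. Vector Sampling

A batch $B$ is a multiset of $d$ options. It returns the maximum $W_B$ of its samples and has mean cost

$$c(B)=c_0+\sum_{i\in B}c_i ,$$

where $c_0\ge0$ is a setup cost. We assume $c(B)>0$ for every batch. The number of stages is unlimited.

The index $z(B)$ is the solution of $\mathrm E(W_B-z)^+=c(B)$. Let $z_K$ be the largest index of a batch formed from $K$. By [2, Theorem 1 and Remark 1], the optimal reward using $K$ is $\max\{y,z_K\}$. Following [2], we write this as a cost, namely the sampling cost plus the shortfall from $M$:

$$J_K=M-\max\{y,z_K\},\qquad J^{(k)}=\min_{1\le|K|\le k}J_K .$$

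## III. Dynamic Programming Formulation

This section and the next treat the finite horizon problem. Replacing $Y_i$ by $(Y_i-y)^+$, we may assume that $y=0$ and $Y_i\ge0$. Add an idle option $\sigma$ with $Y_\sigma=0$ and $c_\sigma=0$. It is always available, and stopping amounts to idling until the end.

The optimal reward with current maximum $z\ge0$ and $t$ periods left satisfies

$$V_0(z)=z,\qquad V_{t+1}(z)=\max_{i\in I\cup\{\sigma\}}\big\{\mathrm EV_t(\max\{z,Y_i\})-c_i\big\},$$

and $R_I=V_n(0)$. *Period $t$*, for $0\le t<n$, is the one after which $t$ periods remain. Define the gain, the optimal gain, and the regret by

$$g_t(i,z)=\mathrm E\big(V_t(Y_i)-V_t(z)\big)^+-c_i,$$

$$h_t(z)=\max_i g_t(i,z)=V_{t+1}(z)-V_t(z)\ge0,\qquad r_t(i,z)=h_t(z)-g_t(i,z).$$

Among the options of zero regret, let $i_t(z)$ minimize $P(Y_i>z)$, and let $q_t(z)$ be this minimum. For every $z'$,

$$g_t(i,z)\ge \mathrm E\big[(V_t(Y_i)-V_t(z))\,1\{Y_i>z'\}\big]-c_i, \tag{1}$$

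with equality when $z'=z$, since $V_t$ is nondecreasing.

*Proposition 1:*

1) $V_t$ is convex, with right derivative $p_t(z)=\prod_{s<t}(1-q_s(z))$.
2) $g_t(i,z)$ and $h_t(z)$ are nonincreasing in $z$ and in $t$, and $h_{t+1}(z)\ge(1-q_t(z))h_t(z)$.
3) For all $x,z$, we have $h_t(x)-h_t(z)\ge q_t(z)(V_t(z)-V_t(x))$. If $x\le z$ and $p_t(x)>0$, then $q_t(z)\le q_t(x)$.

*Proof:* If $V_t$ is convex and nondecreasing, so is $z\mapsto\mathrm EV_t(\max\{z,Y_i\})$, and its right derivative is $P(Y_i\le z)p_t(z)$. The right derivative of a finite maximum is the largest right derivative among the maximizers. This proves 1) by induction.

The monotonicity in 2) follows from 1) and

$$g_t(i,z)=\int_z^\infty P(Y_i>x)\,p_t(x)\,dx-c_i. \tag{2}$$

For $i=i_t(z)$,

$$g_{t+1}(i,z)=h_t(z)+\mathrm E\big[(h_t(Y_i)-h_t(z))1\{Y_i>z\}\big]\ge(1-q_t(z))h_t(z),$$

which completes 2).

For the first claim in 3), apply (1) at state $x$ with $i=i_t(z)$ and $z'=z$. Exchanging $x$ and $z$ and adding gives $(q_t(z)-q_t(x))(V_t(z)-V_t(x))\le0$, which proves the second claim. □

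The next result begins with the standard expression of loss as total regret. Its second part shows that a nearly optimal policy seldom remains in a poor state.

*Proposition 2:* Let a policy start at $0$ and have expected reward $R$. Let $Z_t$ be its state when $t$ periods remain, and let $a_t$ be its option in period $t$. Then

$$V_n(0)-R=\mathrm E\sum_{t<n}r_t(a_t,Z_{t+1}), \tag{3}$$

and, for all $x\ge0$ and $t\le n$,

$$\mathrm E\big(V_t(x)-V_t(Z_t)\big)^+\le V_n(x)-R. \tag{4}$$

*Proof:* Given the past, $V_{t+1}(Z_{t+1})-V_t(Z_t)+c_{a_t}$ has mean $r_t(a_t,Z_{t+1})$. Summing over $t$ gives (3).

Let $C$ be the expected cost of the first $n-t$ periods. Continuing optimally cannot lower the reward, so $\mathrm EV_t(Z_t)-C\ge R$. A searcher who starts at $x$ can make the same first $n-t$ decisions and then continue optimally, so $\mathrm EV_t(\max\{x,Z_t\})-C\le V_n(x)$. Subtracting gives (4). □

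## IV. Policies with Few Options for a Finite Horizon

The plan is to cover the pairs $(z,t)$ by cells and to keep one option per cell. In suitable coordinates the regret is quadratic in the diameter of a cell, so about $1/\varepsilon$ cells should give regret $\varepsilon$. The difficulty is that the improvement probabilities $q_t(z)$ may range over arbitrarily many scales.

In Subsections A and B we assume that rewards take finitely many values and that $V_n(0)=1$. We fix an integer $\ell\ge2$ and put $\varepsilon=2^{-\ell}$.

### A. Levels and Epochs

Let $x_0=4$ and

$$x_b=\min\{z\ge0:\ p_n(z)\ge2^{-b}\},\qquad 1\le b\le\ell .$$

For $b\ge1$ we have $x_b\le V_n(x_b)\le1+2^{-b}x_b$. Also $V_n(4)\le5$. Hence

$$x_\ell\le\dots\le x_1\le2,\qquad V_n(x_{b-1})\le1+2^{3-b}\quad(1\le b\le\ell). \tag{5}$$

*Lemma 1:* Fix $1\le b\le\ell$ and put $\lambda_t=q_t(x_b)$. The periods can be split into at most $2b-1$ intervals, called *$b$-epochs*, such that each epoch $\mathcal E$, of length $T$, has the following properties.

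1) $\sum_{t\in\mathcal E}\lambda_t\le1$. If $T>1$, then $\lambda_t\le1/2$ on $\mathcal E$.
2) For $t\in\mathcal E$ and $z\ge x_b$,

$$q_t(z)\le\lambda_t,\qquad h_t(z)\le \frac2T,\qquad q_t(z)\big(V_t(z)-V_t(x_b)\big)\le \frac2T. \tag{6}$$

*Proof:* Starting from period $0$, repeatedly take the longest interval on which $\prod(1-\lambda_t)\ge1/2$, or a single period if there is no such interval. Property 1) follows. The product over two consecutive epochs is less than $1/2$, while the product over all periods is $p_n(x_b)\ge2^{-b}$. This bounds the number of epochs.

By Proposition 1, $h_t(x_b)$ varies by a factor of at most $2$ within an epoch. Moreover, $\sum_t h_t(x_b)\le\sum_th_t(0)=1$. Thus $h_t(x_b)\le2/T$, and (6) follows from Proposition 1. □

We next dispose of the states below $x_\ell$. In the *truncated problem*, every reward below $x_\ell$ is replaced by $0$. Its quantities carry a tilde. Values and regrets at states $z\ge x_\ell$ are unchanged. Any policy for the truncated problem earns at least as much in the original one.

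*Lemma 2:* We have $1-2\varepsilon\le\tilde V_n(0)\le1$. If $x_\ell>0$, there is a rule for state $0$ that uses at most $1+1/\varepsilon$ options and incurs total expected regret at most $\varepsilon$ in that state of the truncated problem.

*Proof:* We may assume $x_\ell>0$. Choose $0\le z<x_\ell$ with no reward value in $(z,x_\ell)$. Let $\pi_0$ be the probability that an optimal Markov policy started at $z$ ends at $z$. Making the same decisions from $z+\delta$ shows that $V_n(z+\delta)\ge V_n(z)+\delta\pi_0$. Hence $\pi_0\le p_n(z)<\varepsilon$. This policy reacts only to rewards of at least $x_\ell$, so it can be run from $0$ in the truncated problem. There it earns $V_n(z)-z\pi_0\ge1-2\varepsilon$.

Now group the periods by $\lfloor\tilde V_t(0)/\varepsilon\rfloor$. Throughout a group use $i=\tilde i_s(0)$, where $s$ is the smallest period in the group. For $t$ in the group, $\tilde V_t\ge\tilde V_s$ and $\tilde V_t(0)\le\tilde V_s(0)+\varepsilon$. Therefore

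$$\tilde g_t(i,0)\ge\tilde h_s(0)-\varepsilon P(\tilde Y_i>0)\ge\tilde h_t(0)-\varepsilon P(\tilde Y_i>0).$$

The regret is thus at most $\varepsilon$ times the probability of leaving state $0$, and that state is left at most once. □

### B. A Covering Lemma

*Lemma 3:* Let $\mathcal E$ be a $b$-epoch of length $T$, let $x\ge x_b$, and let $\rho,w,\theta>0$. Let $\mathcal P$ be a set of pairs $(z,t)$ with $z\ge x_b$, $t\in\mathcal E$, and $q_t(z)\le\rho/T$. Suppose that the numbers $V_t(z)-V_t(x)$, for $(z,t)\in\mathcal P$, lie in an interval of length $w$. Then some set of

$$O\Big(\big(1+\sqrt{\rho w/\theta}\,\big)\big(1+\sqrt{\rho/\theta}\,\big)\Big) \tag{7}$$

options contains, for each pair in $\mathcal P$, an option with regret at most $\theta/T$. If $T=1$, the second factor may be omitted.

*Proof:* For $P=(z_P,t_P)\in\mathcal P$, let $i_P=i_{t_P}(z_P)$, $q_P=q_{t_P}(z_P)$, and $u_P=V_{t_P}(z_P)-V_{t_P}(x)$. With $Y=Y_{i_P}$, define

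$$\psi_P(s)=\mathrm E\big[(V_s(Y)-V_s(x))1\{Y>z_P\}\big]-c_{i_P},\qquad s\in\mathcal E .$$

By (1), for every $Q\in\mathcal P$,

$$g_{t_Q}(i_P,z_Q)\ge\psi_P(t_Q)-q_Pu_Q, \tag{8}$$

with equality when $Q=P$.

The first differences of $\psi_P$ are $\mathrm E[(h_s(Y)-h_s(x))1\{Y>z_P\}]$. By (6), they are at most $2\rho/T^2$ in absolute value. Proposition 1 and (6) also give $h_{s+1}(x)\le h_s(x)$ and, on $\{Y>z_P\}$,

$$h_{s+1}(Y)-h_s(Y)\ge-2\lambda_s/T .$$

Choose a function $\kappa$ on $\mathcal E$ with

$$\kappa(s+1)-\kappa(s)=\frac{2\rho}{T^2}\sum_{s'\in\mathcal E,\ s'<s}\lambda_{s'} .$$

Then $\psi_P+\kappa$ is convex on $\mathcal E$ for every $P$. It has a supporting line at $t_P$ whose slope satisfies $|\beta_P|\le4\rho/T^2$. If $T=1$, take $\beta_P=0$.

Put $f(P)=h_{t_P}(z_P)+\kappa(t_P)$. From (8),

$$0\le r_{t_Q}(i_P,z_Q)\le f(Q)-f(P)+q_P(u_Q-u_P)-\beta_P(t_Q-t_P).$$

Add the same inequality with $P$ and $Q$ exchanged. Writing $\Delta$ for the value at $Q$ minus the value at $P$, we obtain

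$$r_{t_Q}(i_P,z_Q)\le-\Delta q\,\Delta u+\Delta\beta\,\Delta t .$$

Introduce the coordinates

$$\xi_P=\sqrt{\rho/w}\;u_P-\sqrt{w/\rho}\;Tq_P,\qquad \eta_P=\sqrt\rho\;t_P/T+T^2\beta_P/\sqrt\rho .$$

Since $4aa'\le(a+a')^2$ for real $a,a'$,

$$4T\,r_{t_Q}(i_P,z_Q)\le(\Delta\xi)^2+(\Delta\eta)^2 .$$

The points $(\xi_P,\eta_P)$ lie in a rectangle with sides $2\sqrt{\rho w}$ and $9\sqrt\rho$, and $\eta_P$ is constant if $T=1$. Cover the rectangle by squares of side $\sqrt\theta$ and keep one option $i_P$ from each occupied square. □

*Lemma 4:* Some set of $O(1/\varepsilon)$ options contains an option of regret at most $9\varepsilon/n$ for every period and every reward value $z\ge4$.

*Proof:* The whole horizon is a single $1$-epoch. For $z\ge4$,

$$V_t(z)-V_t(x_1)\ge(z-2)/2\ge z/4,$$

so (6) gives $q_t(z)\le8/(nz)$.

For $2\le m<\ell$, apply Lemma 3 to the states in $[2^m,2^{m+1})$ with $x=x_1$, $\rho=2^{3-m}$, $w=2^{m+1}$, and $\theta=\varepsilon$. This takes $O(\varepsilon^{-1/2}+2^{-m/2}/\varepsilon)$ options, and the sum over $m$ is $O(1/\varepsilon)$.

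Group the remaining pairs, which have $z\ge1/\varepsilon$, by $\lfloor nh_t(z)/\varepsilon\rfloor$. There are at most $1+2/\varepsilon$ groups. In each, choose a pair $(z',s)$ with the largest state and keep $i=i_s(z')$. We have $p_n\le p_s,p_t\le1$ and $\int_0^\infty(1-p_n)=V_n(0)=1$. Hence (2) gives, for each $(z,t)$ in the group,

$$g_t(i,z)\ge g_t(i,z')\ge h_s(z')-q_s(z')\ge h_t(z)-9\varepsilon/n. \qquad\square$$

### C. The Worst-Case Loss

We first show that a two-dimensional family of options can really be needed.

*Example 1:* Let $n\ge14$. Option $(\alpha,\beta)\in[0,3]^2$ costs $(\alpha^2+\beta^2)/(2n)$. It returns $2$ with probability $\alpha/n$, returns $3$ with probability $\beta/n$, returns a uniform draw from $[0,1]$ with probability $1/n$, and otherwise returns $0$. We pass to a finite subfamily at the end.

At $(z,t)$, put $u=(V_t(2)-V_t(z))^+$ and $v=3-V_t(z)$. Both lie in $[0,3]$. The gain of $(\alpha,\beta)$ is

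$$\frac1n\Big(\alpha u+\beta v-\frac{\alpha^2+\beta^2}2\Big)$$

plus a nonnegative term that does not depend on the option. So $(u,v)$ is optimal, (3) applies, and the regret of $(\alpha,\beta)$ is

$$\frac{(\alpha-u)^2+(\beta-v)^2}{2n}. \tag{9}$$

For $z\in[0,1]$, we have $v-u=D_t$, where $D_t=3-V_t(2)$. Here $D_0=1$ and $D_{t+1}=D_t-D_t^2/(2n)$. Thus $D_t\ge1/2$, and $D_t$ decreases by at least $1/(8n)$ per period. Every option returns $0$ with probability at least $1-7/n$. By induction, all slopes of $V_t$ are therefore at least $(1-7/n)^n\ge e^{-14}$.

Define $\delta$ by $\delta^{-2}=528e^{14}(k+1)$ and assume $n\ge1/\delta$. Measure sets of pairs $(z,t)$, $z\in[0,1]$, by length times counting measure. A given option is within distance $\delta$ of $(u,v)$ in at most $1+32\delta n\le33\delta n$ periods. In each such period this happens on a set of states of length at most $2e^{14}\delta$. So $k+1$ options come within $\delta$ of $(u,v)$ on a set of measure at most $n/8$.

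Now fix $k$ options and add the free option $(0,0)$. An optimal policy for this enlarged set need never idle. At least $n/4$ periods are preceded by $n/2$ or more samples. In such a period, consider the event that exactly one earlier sample was a uniform draw and all the others were $0$. It shows that the law of the state dominates $e^{-14}/2$ times the uniform law on $[0,1]$. By (3) and (9), the policy loses at least

$$\frac{e^{-14}}2\cdot\frac n8\cdot\frac{\delta^2}{2n}=\frac{e^{-14}\delta^2}{32}.$$

Finally, let $I$ be a grid in $[0,3]^2$ containing $(0,0)$. By (3) and (9), a fine enough grid gives $V_n(0)-R_I\le e^{-14}\delta^2/64$. Then $R_I-R^{(k)}\ge e^{-14}\delta^2/64$, while $R_I\le3$.

*Theorem 1:* There is an absolute constant $\gamma$ such that, under Assumptions 1)–3), for all $n,k\ge1$,

$$R_I-R^{(k)}\le\frac\gamma k\,(R_I-y).$$

Conversely, for all $k\ge1$ and $n\ge\gamma\sqrt k$, there is an instance with $y=0$, rewards in $[0,3]$, and

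$$R_I-R^{(k)}\ge\frac3{\gamma k}\ge\frac{R_I-y}{\gamma k}.$$

*Proof:* Example 1 proves the converse. For the upper bound, round the rewards down to a fine grid. This lowers $R_I$ by arbitrarily little and raises no $R_K$. The case $R_I=y$ is trivial, so after scaling we may adopt the assumptions of Subsection A.

It suffices to show that, for all $\ell$ above an absolute constant, $O(1/\varepsilon)$ options earn $1-O(\varepsilon)$ in the truncated problem. Small $k$ are then covered by $R^{(k)}\ge y$.

*The policy.* Use Lemma 2 at state $0$ if $x_\ell>0$, and Lemma 4 at states $z\ge4$. Every other pair $(z,t)$ has $x_b\le z<x_{b-1}$ for a unique $b$. Let $T$ be the length of the $b$-epoch containing $t$. The *rank* of the pair is the least integer $j\ge0$ with $q_t(z)\le2^j/T$. Call the pair *near* if

$$V_{t+1}(x_{b-1})-V_{t+1}(z)\le2^{-b/2},$$

and *far* otherwise. Classify the pairs by $b$, epoch, rank, and nearness. Give a class the tolerance

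$$\theta=\begin{cases}\varepsilon\,2^{3j/4}\,b^{-3},&\text{if it is near}\\ \varepsilon\,2^{3j/4}\,2^{b/4},&\text{if it is far.}\end{cases}$$

In each class the policy will have regret at most $\theta/T$. If $\theta\ge2$, idling achieves this by (6).

If $\theta<2$, apply Lemma 3 with $\rho=2^j$. We may always take $x=x_b$ and $w=2^{2-j}$. This follows from (6) if $j\ge1$, and from $z<4$ if $j=0$.

For a near class with $T>1$ we may instead take $x=x_{b-1}$ and $w=2^{1-b/2}$, because $p_t\le2p_{t+1}$ on $[x_b,\infty)$. We use the smaller $w$. Thus $\rho w\le4$ in every class, and in near classes with $T>1$,

$$\rho w\le4\min\{1,2^{j-b/2}\}\le4\cdot2^{j/4-b/8}.$$

*The number of options.* If $\theta<2$, then $2^{3j/4}<2\ell^3/\varepsilon$. So there are $O(\ell^3)$ such classes, and each has $\rho/\theta=O(\ell^4\varepsilon^{-4/3})$. Expand the product (7). Over all classes, the terms $1$, $\sqrt{\rho w/\theta}$, and $\sqrt{\rho/\theta}$ sum to

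$$O(\ell^5\varepsilon^{-2/3})=O(1/\varepsilon).$$

The remaining term, $\sqrt{\rho w}\,2^{j/2}/\theta$, occurs only when $T>1$. Its sum over all classes is at most

$$\frac2\varepsilon\sum_{b\ge1}\sum_{j\ge0}2b\,\big(b^3\,2^{-j/8-b/16}+2^{-j/4-b/4}\big)=O(1/\varepsilon).$$

*The loss.* Let the policy earn $1-L$ in the truncated problem. By (3) and Lemmas 2 and 4, $L$ is at most $12\varepsilon$ plus the expected regret in the classes.

Since $\sum\lambda_t\le1$ on an epoch, rank $j$ can occur in at most $2^{1-j}T$ of its periods. The near classes therefore contribute at most

$$\sum_{b\ge1}\sum_{j\ge0}2b\cdot2^{1-j}\,\varepsilon\,2^{3j/4}b^{-3}=O(\varepsilon).$$

For the far classes, apply (4) to the truncated problem at time $t+1$ with $x=x_{b-1}$. By (5) and Markov's inequality, the policy occupies a far pair with a given $b$ in period $t$ with probability at most $2^{b/2}(2^{3-b}+L)$. These classes contribute at most

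$$\sum_{b=1}^{\ell}\sum_{j\ge0}2b\cdot2^{1-j}\,\varepsilon\,2^{3j/4}\,2^{3b/4}\,(2^{3-b}+L)=O(\varepsilon)+O(\ell\varepsilon^{1/4})L .$$

For $\ell$ above an absolute constant, the coefficient of $L$ is at most $1/2$. Hence $L=O(\varepsilon)$. □

## V. Policies with Few Options for Vector Sampling

### A. An Exchange Argument

We use the following entropy bound, which goes back to Birman and Solomyak. It is an immediate consequence of the bracketing bound in [13, Theorem 2.7.5].

*Lemma 5:* There is an absolute constant $A$ with the following property. For every probability measure $\mu$ on $\mathbb R$ and every $\delta>0$, the monotone functions from $\mathbb R$ to $[0,1]$ can be partitioned into at most $e^{A/\delta}$ cells of $L_2(\mu)$-diameter at most $\delta$.

Fix a level $z$. For a multiset $B$ of any size $|B|$, define $W_B$ and $c(B)$ as in Section II, and put $G(B)=\mathrm E(W_B-z)^+$.

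*Lemma 6:* There is an absolute constant $m_0$ with the following property. If $B$ has $m\ge m_0$ distinct options and $G(B)>0$, then some multiset $B'$ with at most $15m/16$ distinct options satisfies

$$G(B')\ge\big(1-O(m^{-2})\big)G(B),\qquad c(B')\le(1+m^{-2})c(B),\qquad \big||B'|-|B|\big|\le m^{-2}|B| .$$

*Proof:* Number the options of $B$ from $1$ to $m$, with multiplicities $n_1,\dots,n_m$. For $S\subseteq\{1,\dots,m\}$, let $\bar S$ be its complement and put

$$F_S=\prod_{j\in S}F_j^{n_j},\qquad f_S=\sqrt{1-F_S}.$$

Then $F=F_SF_{\bar S}$ is the distribution of $W_B$, and $G(B)=\int_z^\infty(1-F)$. Apply Lemma 5 with $\delta=16A/(m\ln2)$ to the probability measure with density $(1-F)/G(B)$ on $[z,\infty)$.

Label each $S$ by the cells of $f_S$ and $f_{\bar S}$ and by the integers

$$|S|,\qquad\Big\lfloor\frac{m^2}{|B|}\sum_{j\in S}n_j\Big\rfloor,\qquad\Big\lfloor\frac{m^2}{c(B)}\sum_{j\in S}n_jc_j\Big\rfloor .$$

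For large $m$ there are at most $2^{m/8}(m+1)(m^2+1)^2\le2^{m/4}$ labels. Some label is therefore shared by at least $2^{3m/4}$ sets. A Hamming ball of radius $m/8$ contains at most $2^{0.55m}$ sets, so two sets $S,U$ with this label differ in more than $m/8$ elements. Since $|S|=|U|$, both $S\setminus U$ and $U\setminus S$ have more than $m/16$ elements.

Form $B'$ from $B$ by doubling the multiplicities in $S\setminus U$ and deleting the options in $U\setminus S$. Form $B''$ in the opposite way. Both have few enough options, and the labels give both the required cost and size. Their maxima have distributions $F'=F_SF_{\bar U}$ and $F''=F_UF_{\bar S}$, and

$$F'+F''-2F=(F_S-F_U)(F_{\bar U}-F_{\bar S}). \tag{10}$$

Since $f_S^2,f_U^2\le1-F$,

$$\int_z^\infty(F_S-F_U)^2\le4\int_z^\infty(f_S-f_U)^2(1-F)\le4\delta^2G(B).$$

The same holds for the complements. Integrating (10) and using the Cauchy–Schwarz inequality gives

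$$2G(B)-G(B')-G(B'')\le4\delta^2G(B).$$

The better of $B'$ and $B''$ has $G\ge(1-2\delta^2)G(B)$. □

*Lemma 7:* Let $k$ exceed an absolute constant, and let $|B|=d$ and $G(B)>0$. Then some batch $\hat B$ of size $d$ with at most $k$ distinct options satisfies

$$G(\hat B)\ge\big(1-O(k^{-2})\big)G(B),\qquad c(\hat B)\le\big(1+O(k^{-2})\big)c(B).$$

*Proof:* Apply Lemma 6 until at most $k$ options remain. The successive values of $m$ exceed $k$ and decrease geometrically, so $\sum m^{-2}\le9/k^2$. The resulting multiset satisfies both inequalities, and its size $d'$ satisfies $|d'-d|=O(d/k^2)$.

If $d'>d$, keep $d$ of its samples, chosen uniformly at random. The largest sample survives with probability at least $d/d'$, so some choice retains this fraction of $G$. The cost does not rise.

If $d'<d$, add $d-d'$ copies of its cheapest option. This does not lower $G$, and it multiplies the cost by at most $d/d'$. □

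### B. The Worst-Case Loss

*Example 2:* Let $M=1$, $y=-1$, and $c_0=3/e-1$. The options are $a=(j-\tfrac12)/d$ for $1\le j\le d$. Option $a$ returns $a$ with probability $1-e^{-1/d}$ and $0$ otherwise. It costs $d^{-1}\int_0^ae^{x-1}dx$.

For a batch $B$, let $\Lambda(x)$ be the fraction of its entries that exceed $x$. Then

$$\mathrm EW_B=\int_0^1(1-e^{-\Lambda(x)})\,dx,\qquad c(B)=c_0+\int_0^1\Lambda(x)e^{x-1}dx .$$

Write $u=1-x$ and note that $c_0=\int_0^1(1-e^{-u}-ue^{-u})\,dx$. It follows that

$$D(B):=c(B)-\mathrm EW_B=\int_0^1\big[e^{-\Lambda}-e^{-u}+e^{-u}(\Lambda-u)\big]dx .$$

By Taylor's theorem,

$$\frac1{2e}\int_0^1(\Lambda-u)^2dx\le D(B)\le\frac12\int_0^1(\Lambda-u)^2dx .$$

Since $W_B\ge0$ and $D(B)\ge0$, the index is $z(B)=-D(B)$, which exceeds $y$.

If $B$ has at most $k$ distinct options, then $\Lambda$ is constant on each of at most $k+1$ intervals. An interval of length $s$ contributes at least $s^3/12$ to $\int(\Lambda-u)^2$, so this integral is at least $1/(12(k+1)^2)$. For the batch that uses every option once, it equals $1/(12d^2)$. Therefore

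$$J^{(k)}\ge1+\frac1{24e(k+1)^2},\qquad J_I\le1+\frac1{24d^2}. \tag{11}$$

*Theorem 2:* There are absolute constants $\gamma$ and $k_0$ such that, for vector sampling under the assumptions of Section II, for all $d\ge1$ and $k\ge k_0$,

$$J^{(k)}\le\Big(1+\frac\gamma{k^2}\Big)J_I .$$

Conversely, for all $k\ge1$ and $d\ge3(k+1)$, there is an instance with $J_I>0$ and

$$J^{(k)}\ge\Big(1+\frac1{100(k+1)^2}\Big)J_I .$$

*Proof:* The converse follows from (11).

For the upper bound, let $B$ have the largest index and take $z=z(B)$. Then $G(B)=c(B)>0$ and $z<M$. Lemma 7 gives a batch $\hat B$ with at most $k$ distinct options and $G(\hat B)\ge(1-\varepsilon)c(\hat B)$, where $\varepsilon=O(k^{-2})$. Choose $k_0$ so that $\varepsilon\le1/2$.

The function $\phi(x)=\mathrm E(W_{\hat B}-x)^+$ is convex and vanishes at $M$. Hence $\phi(x)/(M-x)$ is nonincreasing for $x<M$. Define $x$ by $M-x=(M-z)/(1-\varepsilon)$. Then

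$$\phi(x)\ge\frac{\phi(z)}{1-\varepsilon}\ge c(\hat B),$$

so $z(\hat B)\ge x$. Consequently $J^{(k)}\le\min\{M-y,M-x\}\le J_I/(1-\varepsilon)$. □

*Remark 1—Free Samples:* Suppose that samples are free, rewards are nonnegative and bounded, and the aim is to maximize the expected maximum of a fixed number of samples. If the samples are taken sequentially, Theorem 1 bounds the relative loss from using $k$ options by $O(1/k)$. If they are taken in a single batch, as in [8], Lemma 7 with $z=0$ bounds it by $O(1/k^2)$. The cost label in Lemma 6 is then simply omitted.

Both orders remain sharp, because a rare large reward can take the place of a cost. Let $\bar c=9/n$ in Example 1 and $\bar c=1/d$ in Example 2, so that $c_i\le\bar c$. Make option $i$ free, and replace its reward by a large number $H$ with probability $(\bar c-c_i)/H$.

As $H\to\infty$, the expected maximum tends to the original expected maximum plus $\mathrm E\sum(\bar c-c_i)$, where the sum runs over the samples taken. The convergence is uniform over policies. In Example 1, a policy that uses all $n$ samples thus earns its original reward plus $9$ in the limit. In Example 2, a batch earns $1+c_0-D(B)$. The gaps of order $1/k$ and $1/k^2$ persist, while the optimal values stay bounded.
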